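\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\setlist[enumerate]{topsep=2pt,itemsep=2pt}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\del}{\delta}
\newcommand{\RR}{\operatorname{RR}}
\newcommand{\EAO}{\operatorname{EAO}}
\newcommand{\cO}{\mathcal O}

\title{Short Proofs of the Information Hierarchy\\ of Privacy Filters and Odometers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

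\begin{abstract}
A privacy filter decides when a sequence of data releases must end, and a privacy odometer reports how much privacy the sequence has used.
Either one may consult the specification of the releases, the mechanisms that were selected, or the whole transcript.
Taylor, Vippathalla and Coon proved that each step up this hierarchy can improve performance by an arbitrarily large amount, for both filters and odometers.

We give short, elementary proofs of all four of their separations, over the full parameter ranges and with bounds at least as strong.
Each filter separation reduces to a calculation on two rounds.
One odometer separation rests on a single coin toss, and the other on the size of the largest binomial probability.
The Berry--Esseen theorem, the gambler's ruin formula and the Chernoff bound are no longer needed.

Three of the separations also improve in order, and the fourth extends to every failure probability $\del\in(0,1)$.
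\end{abstract}

\tableofcontents

\section{Introduction}

When differentially private mechanisms are run one after another on a database, something must keep account of their combined effect.
A privacy filter does so by halting the interaction before a differential privacy (DP) guarantee is broken.
A privacy odometer does so by publishing an upper bound on the privacy loss after each round.

Taylor, Vippathalla and Coon \cite{TVC26b} sort these procedures by what they depend on.
A \emph{spec-level} procedure depends only on the rules laid down in advance.
A \emph{mechanism-level} procedure also depends on the mechanisms those rules select, and a \emph{realisation-level} procedure depends on the transcript itself.
Their main result is that both transitions can bring an unbounded gain.
It consists of four separations \cite[Theorems 3.2, 3.3, 3.6 and 3.7]{TVC26b}, one for each transition and each kind of procedure.

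Each separation asserts the existence of a process on which one well-informed procedure beats every less-informed one.
The original processes make a new random choice of mechanism in every round, and most of the original proof goes into controlling how these rounds add up.
We show that a choice made once, in the first round, is enough, and that it leaves very little to estimate.

\subsection{Our Contributions}

\paragraph{Filter separations from two rounds.}
We use one template for both filter separations.
On this template, the utility of any valid filter is bounded in terms of one number, the probability that it allows round $2$.
A single use of the DP inequality bounds that number.
For the mechanism-to-realisation separation, this replaces an analysis over three ranges of time that uses stochastic domination, a hitting probability and a Chernoff bound.

\paragraph{Odometer separations without normal approximation.}
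Both original lower bounds for odometers locate a quantile of the privacy loss by the Berry--Esseen theorem.
Our first compares two events.
Our second counts the values that the loss can take in a short interval.
The resulting bounds are explicit at every horizon $t^\star\ge2$.

\paragraph{Full strength.}
Our theorems imply the four original statements, constants included.
As in \cite{TVC26b}, the processes do not depend on $\del$, the filter upper bounds cover randomised filters, and each procedure we build belongs to exactly the class claimed.
In every process the choice of mechanism is random and changes the distribution of the privacy loss, so mechanism-level information never reduces to spec-level information.
The proofs use no result from \cite{TVC26b}.

\subsection{Quantitative Summary and Proof Ideas}

Table~\ref{tab:summary} lists the limits proved for the less-informed class, where $\theta$ is the parameter of the process.
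In both papers, the better-informed filters have utility $\Omega(1/\theta)$ for small $\del$, and the better-informed odometers have overshoot $O(1)$.

\begin{table}[htbp]
\centering
\caption{Bounds for every valid less-informed procedure. In the filter rows, $\eps$ is fixed and $\del\le1/2$. In the odometer rows, $\theta$ and $\del$ are fixed.}
\label{tab:summary}
\begin{tabular}{lcc}
\toprule
& \cite{TVC26b} & This paper\\
\midrule
Spec-level filter utility & $1+O(\del\log(1/\del)/\theta)$ & $1+O(\del/\theta)$\\
Mechanism-level filter utility & $1+O(\del/\theta^2)$ & $1+O(\del/\theta)$\\
Spec-level odometer overshoot & $\Omega((t^\star)^{3/2})$, $\del<1/4$ & $\Omega((t^\star)^{2})$, $\del<1/4$\\
Mechanism-level odometer overshoot & $\Omega(\sqrt{t^\star})$, $\del<1/4$ & $\Omega(\sqrt{t^\star})$, $\del<1$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Proof ideas for filters.}
The first two rounds form a gate: a coin tossed in round $1$ decides whether round $2$ is affordable.
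About $1/\theta$ free rounds follow, and then the database is published.
A filter that sees the coin passes the gate when it is safe and collects the free rounds.
A filter that does not see the coin can pass only with probability $O(\del)$.
No valid filter reaches the publication with probability above $\del$, and the utility measure discards exactly this much probability.
Late rounds therefore need no analysis.

\paragraph{Proof ideas for odometers.}
In the spec-to-mechanism separation, one coin decides whether all later rounds leak or none do.
A spec-level odometer has to report a bound suited to the first case, even when the second occurs.
In the mechanism-to-realisation separation, the privacy loss is an affine function of a binomial variable once the mechanisms are known.
None of its values has probability above $1/\sqrt t$, so a bound chosen without seeing it cannot usually be both correct and close.

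\subsection{Related Work}

Filters and odometers originate with Rogers, Roth, Ullman and Vadhan \cite{RRUV16}, who also used anti-concentration to limit what an odometer can report.
Among later developments at the mechanism level are R\'enyi filters \cite{FZ21} and the study of when filters based on $f$-DP are valid \cite{RHL26,TKRH26}.

Accounting that depends on the outputs appears in the sparse vector technique and in its generalisation by target charging \cite{CL23}, where only certain outputs are paid for.
Pan \cite{Pan23} built a filter and an odometer from the realised privacy loss in local DP, and realisation-level filters for approximate DP were developed in \cite{TVC26a}.
Our realisation-level filter follows Pan's principle of continuing while the next release cannot take the realised loss past $\eps$.
Our realisation-level odometer is Pan's, as is the one in \cite{TVC26b}.

The closest work is \cite{TVC26b}, whose proofs are the only earlier ones we know of, and we take several ideas from it.
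These are the sum formula for the clipped mean, the use of the DP inequality to bound the probability of reaching a round, and a randomised response \cite{War65} that is only sometimes released.
Following a risky release with a long safe run is the device behind its theorem on randomisation \cite[Theorem 4.2]{TVC26b}.
The responses of growing strength in Theorem~\ref{thm:odoSM}, and the odometer that adds up their parameters, are also from there.
The first-passage argument in Theorem~\ref{thm:odoMR} is the classical proof of Ville's inequality \cite{Vil39} for likelihood ratios.
What is new here is the choice of processes, which lets these simple tools do all the work.

\section{Filters and Odometers with Limited Information}
\label{sec:model}

We recall the definitions of \cite{TVC26b} in the case needed for our constructions.

\subsection{Sequential Privacy Model}

Like the original constructions, ours have two neighbouring databases and one allowed request per round.
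Requests and request strategies can therefore be left out of the notation.
The database is $X\in\{+1,-1\}$, and $P_x$ is the law of the interaction when $X=x$. We abbreviate the two laws to $P_+$ and $P_-$.

A \emph{data-release process} is a sequence of rules, fixed in advance, that select a mechanism $M_i$ from the earlier outputs $Y^{i-1}=(Y_1,\dots,Y_{i-1})$.
Running $M_i$ on $X$ with fresh randomness gives $Y_i$.
We write $M^t=(M_1,\dots,M_t)$.
All our mechanisms have finitely many outputs, and the cumulative privacy loss on the transcript $y^t$ is
\[
L^{(t)}(x,x')=\log\frac{P_x(Y^t=y^t)}{P_{x'}(Y^t=y^t)}.
\]
Logarithms are natural.
For $a>0$, the \emph{randomised response} $\RR_a(X)$ equals $X$ with probability $e^a/(1+e^a)$.
Otherwise it equals $-X$, and we say that it \emph{lies}.
Its privacy loss is $a$ when it is truthful and $-a$ when it lies.

\subsection{Privacy Filters}

A filter determines the number $T\ge0$ of outputs released, where $T$ is bounded by some constant.
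It may use a random seed $Z$ independent of the database and the interaction. It is \emph{deterministic} if it does not.

\begin{definition}[Filter validity and classes]
A filter is \emph{$(\eps,\del)$-valid} if
$P_x(A)\le e^\eps P_{x'}(A)+\del$
for both ordered pairs $x\ne x'$ and every event $A$ determined by the stopped transcript $Y^T$.
It is \emph{spec-level}, \emph{mechanism-level} or \emph{realisation-level} according to which of
\[
Z,\qquad (M^t,Z),\qquad (Y^{t-1},M^t,Z)
\]
is the first to determine the event $\{T\ge t\}$ for every $t$.
\end{definition}

Note that $Y^T$ determines $T$, which is its length.

\subsection{Privacy Odometers}

An odometer reports a value $\cO^t$ at each time $t\ge0$.

\begin{definition}[Odometer validity and classes]
An odometer is \emph{$\del$-valid} if
$P_x(\exists t: L^{(t)}(x,x')>\cO^t)\le\del$
for both ordered pairs $x\ne x'$.
It is \emph{spec-level} if every $\cO^t$ is constant.
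Failing this, it is \emph{mechanism-level} if every $\cO^t$ is a function of $M^t$.
Failing both, it is \emph{realisation-level} if every $\cO^t$ is a function of $(Y^t,M^t)$.
\end{definition}

\section{Value of Information}

We now state the four separations and check that each implies its counterpart in \cite{TVC26b}.

\subsection{Utility of Privacy Filters}

\begin{definition}[$\del$-clipped mean]
If $Q_T^x$ is the quantile function of $T$ under $P_x$, the utility of the filter is
\[
U_\del(T):=\min_x\frac1{1-\del}\int_0^{1-\del}Q_T^x(u)\,du .
\]
\end{definition}

Since $Q_T^x(u)=\sum_{t\ge1}\mathbf 1\{u>1-P_x(T\ge t)\}$, integrating term by term gives
\begin{equation}
\label{eq:sum}
U_\del(T)=\min_x\frac1{1-\del}\sum_{t\ge1}\bigl(P_x(T\ge t)-\del\bigr)_+ .
\end{equation}

\begin{theorem}[Spec-level versus mechanism-level filters]
\label{thm:filterSM}
Let $\eps>0$ and $\theta\in(0,1)$.
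There is a data-release process with a deterministic, $(\eps,0)$-valid mechanism-level filter $T_M$ such that, for all $\del\in(0,1)$,
\[
U_\del(T_M)\ge\frac1\theta\,\frac{e-1}{e}-\frac\del\theta .
\]
On this process, each $(\eps,\del)$-valid spec-level filter $T_S$ has
\[
U_\del(T_S)\le1+\frac{\min\{(e-1)\del,\,1-\del\}}{\theta(1-\del)}\le1+\frac{h(\del)}{\theta(1-\del)},
\]
where $h(\del):=-\del\log\del-(1-\del)\log(1-\del)$.
\end{theorem}

\begin{theorem}[Mechanism-level versus realisation-level filters]
\label{thm:filterMR}
Let $\eps>0$ and $\theta\in(0,1)$.
There is a data-release process with a deterministic, $(\eps,0)$-valid realisation-level filter $T_R$ such that, for all $\del\in(0,1)$,
\[
U_\del(T_R)\ge\frac1\theta\,\frac{e-1}{e}-\frac\del\theta .
\]
On this process, each $(\eps,\del)$-valid mechanism-level filter $T_M$ has
\[
U_\del(T_M)\le1+\frac{4e}{1-e^{-\eps/2}}\cdot\frac{\del}{\theta(1-\del)} .
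\]
\end{theorem}

The proofs are in Appendices~\ref{app:filterSM} and~\ref{app:filterMR}.
Theorem~\ref{thm:filterSM} contains \cite[Theorem 3.2]{TVC26b}, which has the upper bound involving $h$ and a lower bound smaller than ours by $1$.
The claim of \cite[Theorem 3.3]{TVC26b} is that, for $0<\theta\le0.45/(1+e^{-\eps})$,
\[
U_\del(T_R)\ge\frac{c_1}{\theta}-\frac{c_2\,\del}{\theta(1-\del)}
\qquad\text{and}\qquad
U_\del(T_M)\le1+\frac{c_3\,\del}{\theta^2(1-\del)},
\]
with positive constants depending only on $\eps$.
Theorem~\ref{thm:filterMR} gives this with $c_1=(e-1)/e$, $c_2=1$ and $c_3=4e/(1-e^{-\eps/2})$, and saves a factor of $\theta$ in the last term.

\subsection{Precision of Privacy Odometers}

\begin{definition}[Expected anytime overshoot]
For a horizon $t^\star\ge1$, the precision of an odometer is measured by
\[
\EAO_{t^\star}(\cO):=\max_{x\ne x'}\mathbb E_x\Bigl[\max_{1\le t\le t^\star}\bigl(\cO^t-L^{(t)}(x,x')\bigr)_+\Bigr].
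\]
\end{definition}

\begin{theorem}[Spec-level versus mechanism-level odometers]
\label{thm:odoSM}
Let $\theta\in(0,1)$.
There is an adaptive data-release process with a $0$-valid mechanism-level odometer $\cO_M$ such that $\EAO_{t^\star}(\cO_M)\le\theta$ for all $t^\star$.
On this process, for all $\del\in(0,1/4)$ and $t^\star\ge2$, each $\del$-valid spec-level odometer $\cO_S$ has
\[
\EAO_{t^\star}(\cO_S)\ge\tfrac14(t^\star)^2 .
\]
\end{theorem}

\begin{theorem}[Mechanism-level versus realisation-level odometers]
\label{thm:odoMR}
There is an adaptive data-release process, whose privacy loss per round is at most $\log3$ in absolute value, with a $0$-valid realisation-level odometer $\cO_R$ such that $\EAO_{t^\star}(\cO_R)\le2$ for all $t^\star$.
On this process, for all $\del\in(0,1)$ and $t^\star\ge1$, each $\del$-valid mechanism-level odometer $\cO_M$ has
\[
\EAO_{t^\star}(\cO_M)\ge\tfrac13(1-\del)^2\sqrt{t^\star}-1 .
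\]
\end{theorem}

The proofs are in Appendices~\ref{app:odoSM} and~\ref{app:odoMR}.
The original lower bounds are stated for $\del<1/4$ and sufficiently large $t^\star$, in terms of the normal quartile $z:=\Phi^{-1}(3/4)<0.68$.

In \cite[Theorem 3.6]{TVC26b}, the two bounds are $2\theta e/(e-1)^2$ and $\frac z2\sqrt{\theta(1-\theta)}\,(t^\star)^{3/2}$.
Theorem~\ref{thm:odoSM} implies both, as $2e/(e-1)^2>1$ and $\frac z2\sqrt{\theta(1-\theta)}<\frac14$.

In \cite[Theorem 3.7]{TVC26b}, they are $2$ and $c(1-4\del)\sqrt{t^\star}$, where $0<\theta<0.9/(1+e^{-1})$ and
\[
c=\frac z2\sqrt{\theta(1+e^{-1})-(\theta/0.9)^2(1-e^{-1})^2}\le\frac z2\sqrt{0.9}<\frac13 .
\]
Since $(1-\del)^2\ge1-4\del$, Theorem~\ref{thm:odoMR} implies these, with one process serving for every $\theta$.

\section{Discussion and Open Problems}

Our constructions show how little extra information the separations require.
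In Theorems~\ref{thm:filterSM}, \ref{thm:filterMR} and~\ref{thm:odoSM}, the better-informed procedure uses one bit of the interaction, and that bit is independent of the database.
The filter separations also carry over to the other utility measures considered in \cite{TVC26b} (Remark~\ref{rem:robust}).

We prove the same existence theorems as \cite{TVC26b} using different processes.
We make no claim about the particular processes analysed there, and we do not revisit that paper's complementary results on monotonicity and randomisation.

Our filter processes have a deadline built into them, while the original ones apply the same rule in every round.
It would be interesting to determine the best possible dependence on $\theta$ and $\del$ for such time-homogeneous processes with a fixed number of mechanisms.

\appendix

\section{Supporting Results}

\subsection{Gated Processes}

Fix $\theta,p\in(0,1)$ and let $n:=\lfloor1/\theta\rfloor\ge1$.
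Call a process \emph{gated} if $Y_1$ determines a bit $C$ with $P_+(C=1)=P_-(C=1)=p$, and
\[
Y_i=0\quad\text{for }3\le i\le n+1,\qquad Y_i=X\quad\text{for }i\ge n+2 .
\]
A gated process is thus specified by its first two rounds.
Its \emph{gate filter} is
\[
T_G:=\begin{cases}1,&C=1,\\ n+1,&C=0.\end{cases}
\]

\begin{proposition}
\label{prop:gate}
On a gated process, for all $\del\in(0,1)$:
\begin{enumerate}[label=\roman*)]
\item $U_\del(T_G)\ge(1-p-\del)/\theta$;
\item each $(\eps,\del)$-valid filter $T$ has
$\displaystyle U_\del(T)\le1+\frac{(P_+(T\ge2)-\del)_+}{\theta(1-\del)}$.
\end{enumerate}
\end{proposition}

\begin{proof}
i) Let $\gamma:=(1-p-\del)_+/(1-\del)\in[0,1]$.
By \eqref{eq:sum},
$U_\del(T_G)=1+n\gamma\ge(n+1)\gamma\ge(1-p-\del)/\theta$.

ii) The event $\{T\ge n+2,\ Y_{n+2}=1\}$ has probability $0$ under $P_-$ and probability $P_+(T\ge n+2)$ under $P_+$.
Validity gives $P_+(T\ge n+2)\le\del$.
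So, taking $x=+1$ in \eqref{eq:sum}, the terms with $t\ge n+2$ vanish.
The term $t=1$ is at most $1-\del$, and each of the other $n\le1/\theta$ terms is at most $(P_+(T\ge2)-\del)_+$.
\end{proof}

\subsection{The Largest Binomial Probability}

The following estimate is standard.

\begin{proposition}
\label{prop:binom}
For $t\ge1$, no value of a $\operatorname{Bin}(t-1,1/2)$ variable has probability above $1/\sqrt t$.
\end{proposition}

\begin{proof}
Let $m:=\lfloor t/2\rfloor$.
Whether $t-1$ is $2m$ or $2m-1$, the largest probability is $4^{-m}\binom{2m}{m}=\prod_{i=1}^m\frac{2i-1}{2i}$.
As $(2i)^2\ge(2i-1)(2i+1)$, its square is at most $\prod_{i=1}^m\frac{2i-1}{2i+1}=\frac1{2m+1}\le\frac1t$.
\end{proof}

\section{Deferred Proofs}

\subsection{Proof of Theorem~\ref{thm:filterSM}}
\label{app:filterSM}

Let $p:=1/e$.
Consider the gated process whose first mechanism draws $C\sim\operatorname{Bernoulli}(p)$, with
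\[
Y_1=C,\qquad Y_2=C\cdot X .
\]
Thus $M_2$ publishes the database if $C=1$ and is the constant $0$ if $C=0$.

\paragraph{Mechanism-level filtering.}
Take $T_M:=T_G$.
The bit $C$ is determined by $M_2$ and not by $Z$, so this filter is mechanism-level.
Its stopped transcript is $(1)$ with probability $p$ and $(0,\dots,0)$ otherwise, under either database.
It is therefore $(\eps,0)$-valid, and Proposition~\ref{prop:gate}\,i) gives its utility.

\paragraph{Spec-level filtering.}
A spec-level $T_S$ is independent of $C$.
The event $\{T_S\ge2,\ Y_2=1\}$ then has probability $p\,P_+(T_S\ge2)$ under $P_+$ and $0$ under $P_-$.
Validity gives
\begin{equation}
\label{eq:passS}
P_+(T_S\ge2)\le\min\{\del/p,\,1\},
\end{equation}
and Proposition~\ref{prop:gate}\,ii) yields the first upper bound.

For the second, the function $\min\{(e-1)\del,1-\del\}$ is linear on $[0,1/e]$ and on $[1/e,1]$.
It agrees with $h$ at $0$ and $1$, and at $1/e$ it equals $1-1/e<0.65<h(1/e)$.
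Since $h$ is concave, it is at most $h$ throughout. \qed

\subsection{Proof of Theorem~\ref{thm:filterMR}}
\label{app:filterMR}

Let $p:=1/e$.
Consider the gated process whose first mechanism independently draws $C\sim\operatorname{Bernoulli}(p)$, a uniform $\alpha\in\{\eps/2,\eps\}$ and a response $\RR_\eps(X)$, with
\[
S:=C\cdot\RR_\eps(X),\qquad Y_1=(S,\alpha),\qquad Y_2=\RR_\alpha(X).
\]
Here $C=|S|$ is determined by $Y_1$.
For $t\ge2$, knowing $M^t$ is the same as knowing $\alpha$.
(We randomise $\alpha$ only so that mechanism-level information is non-trivial.)

\paragraph{Realisation-level filtering.}
Take $T_R:=T_G$.
The bit $C$ is non-constant and independent of $(\alpha,Z)$, so this filter is realisation-level.
Each stopped transcript contains exactly one randomised response: $S$ if $C=1$, and $Y_2$ if $C=0$.
That response has parameter at most $\eps$, and the other factors in the probability of the transcript do not depend on the database.
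The filter is therefore $(\eps,0)$-valid, and Proposition~\ref{prop:gate}\,i) gives its utility.

\paragraph{Mechanism-level filtering.}
Let $A:=\{S=Y_2=1\}$.
A randomised response is truthful with probability at least $1/2$, so
\[
P_+(A\mid\alpha,Z)\ge p/4,
\qquad
P_-(A\mid\alpha,Z)=e^{-\eps-\alpha}P_+(A\mid\alpha,Z).
\]
For a mechanism-level $T_M$, the event $F:=\{T_M\ge2\}$ is determined by $(\alpha,Z)$, which has the same law under both databases.
The event $F\cap A$ is determined by the stopped transcript.
Hence
\begin{align}
\del&\ge P_+(F\cap A)-e^\eps P_-(F\cap A)\nonumber\\
&=\mathbb E_+\bigl[\mathbf 1_F\,(1-e^{-\alpha})\,P_+(A\mid\alpha,Z)\bigr]
\ge\frac p4\,(1-e^{-\eps/2})\,P_+(T_M\ge2).
\label{eq:passM}
\end{align}
Proposition~\ref{prop:gate}\,ii) now gives the upper bound. \qed

\begin{remark}[Other utility measures]
\label{rem:robust}
In \cite[Corollary 3.4]{TVC26b}, utility is a quantile $Q_T^x(u)$ with $u_0\le u\le1-\del-c$, or an average of the quantiles over $[0,1-\del]$ with a bounded density $w$ giving mass at least $\rho$ to $[u_0,1-\del]$. Here $u_0,c,\rho>0$ are fixed.
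To cover these measures, run the two proofs above with $p:=u_0/2$.
Then $Q^x_{T_G}(u)=n+1\ge1/\theta$ for all $u\ge u_0$, so the gate filter has utility at least $1/\theta$ or $\rho/\theta$, respectively.
A less-informed $T$ has the same law under both databases, so its utility is at most $U_\del(T)/c$ or $\|w\|_\infty U_\del(T)$, respectively.
By \eqref{eq:passS} and \eqref{eq:passM}, the upper bounds on $U_\del(T)$ grow by a factor of at most $1/p$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:odoSM}}
\label{app:odoSM}

Set $a_i:=i+k$, where the integer $k\ge0$ is large enough that $\sum_{i\ge2}a_ie^{-a_i}\le\theta$.
Such a $k$ exists because $\sum_j je^{-j}$ converges.
Let $s_t:=\sum_{i=2}^ta_i$, with $s_0=s_1=0$.
The first mechanism draws a fair bit $C$, and
\[
Y_1=C,\qquad Y_i=C\cdot\RR_{a_i}(X)\quad\text{for }i\ge2 .
\]

\paragraph{Mechanism-level odometer.}
Take $\cO_M^t:=Cs_t$.
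This is mechanism-level, since $C$ is non-constant and determined by $M_2$.
For either ordered pair, $\cO_M^t-L^{(t)}$ starts at $0$.
It rises by $2a_i$ if $C=1$ and response $i$ lies, and otherwise does not change.
So the odometer is $0$-valid, and
\[
\EAO_{t^\star}(\cO_M)\le\sum_{i\ge2}2a_i\cdot\frac12\cdot\frac1{1+e^{a_i}}\le\theta .
\]

\paragraph{Spec-level odometer.}
Let $t:=t^\star\ge2$, and work under $P_+$.
Given $C=1$, the probability that some response lies is at most $\sum_{i\ge2}e^{-a_i}\le\theta/2<1/2$, as $a_i\ge2$.
Thus $L^{(t)}(+1,-1)=s_t$ with probability at least $1/4>\del$, and validity forces the constant $\cO_S^t$ to be at least $s_t$.
But with probability $1/2$ we have $C=0$, and the loss is zero.
Therefore
\[
\EAO_t(\cO_S)\ge\frac{s_t}2\ge\frac12\Bigl(\frac{t(t+1)}2-1\Bigr)\ge\frac{t^2}4 ,
\]
as claimed. \qed

\subsection{Proof of Theorem~\ref{thm:odoMR}}
\label{app:odoMR}

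The first output is a uniform $q\in\{1/5,1/6\}$, independent of the database.
Given $q$, the later outputs are independent bits with
\[
P_+(Y_i=1\mid q)=\tfrac12,\qquad P_-(Y_i=1\mid q)=q .
\]
For $t\ge2$, knowing $M^t$ is the same as knowing $q$.
For the pair $(+1,-1)$, a one adds $-\log(2q)$ to the privacy loss and a zero adds $-\log(2-2q)$. Both lie in $[-\log3,\log3]$.
With $H_t:=Y_2+\dots+Y_t$,
\begin{equation}
\label{eq:lattice}
L^{(t)}(+1,-1)=H_t\log\frac{1-q}{q}-(t-1)\log(2-2q).
\end{equation}

\paragraph{Realisation-level odometer.}
Take $\cO_R^t:=|L^{(t)}(+1,-1)|=|L^{(t)}(-1,+1)|$, which is $0$-valid.
It is realisation-level: given $q$, the value $\cO_R^2$ still depends on $Y_2$, because $1/(2q)>2-2q>1$.

Fix an ordered pair $(x,x')$, and let $D:=\max_{t\le t^\star}(-L^{(t)}(x,x'))_+$.
The peak overshoot is $2D$.
For $u>0$, split the event $\{D>u\}$ according to the transcript $y^t$ at which the loss first falls below $-u$.
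These events are disjoint, and each satisfies $P_x(Y^t=y^t)\le e^{-u}P_{x'}(Y^t=y^t)$.
Summing gives $P_x(D>u)\le e^{-u}$.
Hence $\mathbb E_x[D]\le1$ and $\EAO_{t^\star}(\cO_R)\le2$.

\paragraph{Mechanism-level odometer.}
Let $t:=t^\star$ and $W:=\cO_M^t-L^{(t)}(+1,-1)$, and work under $P_+$.
Given $q$, the report $\cO_M^t$ is constant and $H_t\sim\operatorname{Bin}(t-1,1/2)$.
By \eqref{eq:lattice}, the possible values of $W$ are then at least $\log4$ apart, and by Proposition~\ref{prop:binom} each has probability at most $1/\sqrt t$.
So, for every integer $j\ge0$,
\[
P_+(0\le W<j\log4)\le j/\sqrt t .
\]
Validity gives $P_+(W<0)\le\del$.
Taking $j:=\lfloor(1-\del)\sqrt t/2\rfloor$ leaves $P_+(W\ge j\log4)\ge(1-\del)/2$.
Since $2/3<\log2<1$,
\[
\EAO_t(\cO_M)\ge\mathbb E_+[\max\{W,0\}]\ge j(1-\del)\log2\ge\tfrac13(1-\del)^2\sqrt t-1 ,
\]
as claimed. \qed

\end{document}
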